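\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Price of Independent Client Sampling in Heterogeneous Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent client sampling lets each device in Federated Learning (FL) decide on its own whether to join a round. It is known to be minimax optimal when a round is charged by its number of participants. In a wireless network, however, slow clients can share their waiting time, which rewards sampling them together. In this work, we ask how much time independence loses against the best coordinated unbiased rule. The answer is governed by $\gamma=(\varepsilon^2+\sigma^2)/(\varepsilon^2+\sigma^2/N)$, where $N$ is the number of clients, $\varepsilon$ measures data heterogeneity, and $\sigma$ measures gradient noise. When uploading follows computation, we find the exact worst-case ratio of expected round times at equal variance, for all $N$, $\varepsilon$ and $\sigma$. It is below $1.3$ without noise, and it equals $\gamma$ if and only if $\sigma\ge\varepsilon$. Under adaptive bandwidth allocation the ratio is larger by at most one, and it is again exactly $\gamma$ once $\gamma\ge30/7$. Finally, for non-convex losses we prove that the largest possible loss in total wall-clock training time is $\Theta(\gamma)$.
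\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model on data that remain on edge devices~\cite{fedavg}. Its speed is limited by \emph{data heterogeneity}, which makes a small group of clients unrepresentative, and by \emph{system heterogeneity}, which makes a large group slow. A client sampling rule has to balance the two.

One line of work samples the clients \emph{independently}~\cite{perazzone,geng}. In particular, Geng \emph{et al.}~\cite{geng} tune the participation probabilities to reduce wall-clock time when clients compute at different speeds and share the uplink. Their bound involves the gradient divergence $\varepsilon^2$ and the gradient noise $\sigma^2$ only through $\varepsilon^2+\sigma^2$, and all their benchmarks are independent rules. Another line of work \emph{coordinates} the clients, through a fixed number of draws~\cite{luo,vardhan}, clusters~\cite{clustered}, or speed tiers~\cite{tifl}. To our knowledge, the best rules of the two kinds have not been compared in time.

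The comparison is understood when the cost is the expected sample size. Independent sampling then optimizes the standard variance bound~\cite{horvath,chen}, and Aronow and Lopatto~\cite{aronow} recently proved it minimax for bounded outcomes among all designs and unbiased estimators. However, these arguments need a cost that is determined by the marginal probabilities, and the round time is not such a cost.

Expected maxima have been compared at \emph{fixed marginals}~\cite{agrawal,chollete,kontorovich}, and the phrase ``price of independence'' appears in that setting in~\cite{chollete}. Making $N$ variables independent can multiply their expected maximum by nearly $N$~\cite{kontorovich}. For pairwise independent events, Caragiannis \emph{et al.}~\cite{caragiannis} obtain a factor $1.299$. However, a rule that groups stragglers is far from pairwise independent, and a designer need not keep its marginals.

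We therefore let the independent rule choose new probabilities, and compare it with every unbiased rule. Our contributions are the following:
\begin{itemize}
\item We convert any sampling rule into an independent one with the same worst-case variance. For the round time used in the bound of~\cite[Theorem~2]{geng}, we determine the optimal loss factor exactly (Theorem~2). It changes form at $\sigma=\varepsilon$ for every $N$, and above this threshold it equals
\begin{equation}
\gamma:=\frac{\varepsilon^2+\sigma^2}{\varepsilon^2+\sigma^2/N}\in[1,N].\label{gamma}
\end{equation}
\item We allow communication to overlap computation, as it does under adaptive bandwidth allocation. This adds at most one to the factor, and adds nothing when $\gamma\ge30/7$ (Theorem~3). At low noise it can increase the factor, and there we obtain bounds rather than the exact value.
\item We prove that the worst-case loss in total training time is $\Theta(\gamma)$ for non-convex loss functions (Theorem~4). Thus, however unequal the devices are, coordination gains only a constant factor unless gradient noise dominates data heterogeneity.
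\end{itemize}

\section{FL with General Client Sampling}
This section describes the sampling rules that we compare and counts the rounds that each of them needs.

\subsection{Unbiased FL with General Client Sampling}
A server and $N\ge2$ clients minimize $F=\sum_na_nF_n$, where $a_n>0$ and $\sum_na_n=1$. As in~\cite{fraboni}, a \emph{sampling rule} is a random vector $W\in\mathbb{R}^N$ with $E[W_n]=1$ for all $n$ and with finite covariance matrix $\Sigma$. Its set of participants is $S=\{n:W_n\ne0\}$. Round $r$ draws a fresh copy $W^r$, independent of everything else, and sets
\begin{equation}
x_{r+1}=x_r-\eta\sum_na_nW_n^r\,g_n(x_r),\label{update}
\end{equation}
where $g_n$ is a stochastic gradient of $F_n$. The weights may be arbitrarily dependent and may be negative. The \emph{independent rule} $\q\in(0,1]^N$ of~\cite{geng} has $W_n=\ind_n/q_n$ with independent $\ind_n\sim\mathrm{Bernoulli}(q_n)$. We write $S_\q$ for its set of participants.

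\subsection{Convergence Analysis for General Client Sampling}
We use the three assumptions of~\cite{geng}, with the usual convention that clients draw their mini-batches independently. Throughout, $\varepsilon^2+\sigma^2>0$.

\noindent\textbf{Assumption 1.} Every $\nabla F_n$ is $L$-Lipschitz.

\noindent\textbf{Assumption 2.} Given the past, the errors $g_n(x)-\nabla F_n(x)$ are independent across clients, with mean zero and second moment at most $\sigma^2$.

\noindent\textbf{Assumption 3.} $\|\nabla F_n(x)-\nabla F(x)\|\le\varepsilon$ for all $n$ and $x$.

The \emph{worst-case variance} of a rule is
\begin{equation}
V(W)=\max_{\|h_n\|\le\varepsilon}E\Big\|\sum_na_n(W_n-1)h_n\Big\|^2+\sigma^2\sum_na_n^2E[W_n^2],\label{V}
\end{equation}
where $h_n\in\mathbb{R}^N$. This is the largest mean squared error of the aggregate when the local gradients have norm at most $\varepsilon$, as they do at a stationary point. For an independent rule, with $d_n=1/q_n-1$,
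\begin{equation}
V(\q)=(\varepsilon^2+\sigma^2)\sum_na_n^2d_n+\sigma^2\sum_na_n^2.\label{Vq}
\end{equation}
Up to an additive constant, this is the term $(\varepsilon^2+\sigma^2)\sum_na_n^2/q_n$ in the bound of~\cite{geng}.

Let $V_0(W)\le V(W)$ be defined by \eqref{V} with the extra constraint $\sum_na_nh_n=0$. For a target accuracy $\xi>0$, put
\[
Z=\sum_na_nW_n,\qquad M=E[Z^2]\ge1,\qquad \Psi(W)=M+V_0(W)/\xi.
\]
Write $G_r=E\|\nabla F(x_r)\|^2$. Let $R(W)$ be the least $R$ for which some step size $\eta>0$ guarantees $\frac1R\sum_{r<R}G_r\le\xi$ on all problems, of any dimension, that satisfy Assumptions 1--3 and $F(x_0)-\inf F\le\Delta$. The next estimate uses standard arguments for stochastic gradient descent; compare~\cite{ghadimi,drori}.

\textbf{Theorem 1.} If $\xi\le L\Delta/32$, then every rule satisfies
\[
\frac{L\Delta}{28\,\xi}\,\Psi(W)\le R(W)\le\frac{5L\Delta}{\xi}\,\Psi(W).
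\]
\begin{IEEEproof}
Writing $\nabla F_n=\nabla F+h_n$ shows that the aggregate in \eqref{update} has second moment at most $2MG_r+2V_0$. Smoothness and telescoping give
\[
(1-\eta LM)\frac1R\sum_{r<R}G_r\le\frac{\Delta}{\eta R}+\eta LV_0.
\]
For $\eta=1/(2L\Psi)$ and $R=\lceil4L\Delta\Psi/\xi\rceil$, the right side is at most $(1-\eta LM)\xi$. This proves the upper bound.

For the lower bound, suppose that $(\eta,R)$ succeeds, and put $\beta=\eta L$. We test three problems.

First, take noiseless $F_n(x)=\mu x^2/2$ with $\mu=\min\{L,1/(2\eta R)\}$ and $F(x_0)=\Delta$. Then $|E[x_r]|=(1-\eta\mu)^r|x_0|\ge|x_0|/2$ for $r<R$, so $\xi\ge\mu\Delta/2$. Hence $\mu<L$ and $\beta R\ge L\Delta/(4\xi)\ge8$.

Second, take the same problem with $\mu=L$. Then $G_{r+1}=(1-2\beta+\beta^2M)G_r$ and $G_0=2L\Delta>\xi$, which forces $\beta M<2$.

Third, take $F_n(x)=L\|x\|^2/2+\langle h_n,x\rangle$ with $(h_n)$ attaining $V_0$. Let $x_0=0$, and let the noises be independent signs times a vector of length $\sigma$. Since $E[x_r]=0$,
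\[
G_{r+1}=(1-2\beta+\beta^2M)G_r+\beta^2V_0\ge(1-\beta)^2G_r+\beta^2V_0.
\]
Thus $G_r\ge0.4\beta V_0$ for $r\ge1/\beta$. This is immediate if $\beta\ge1$, and follows from the geometric series and $1-e^{-2}>0.8$ otherwise. At most $1/\beta+1\le3/\beta<R/2$ indices are smaller than $1/\beta$, so $\beta V_0\le5\xi$.

The last two problems give $\beta\Psi\le7$, and the first then gives the lower bound.
\end{IEEEproof}

\textbf{Remark 1}: Sampling slow clients together saves waiting time. It also raises the variance, because their data may deviate in a common direction. Their gradient noises, in contrast, do not reinforce one another. This leads to our question: \textit{How much time can coordination save once its effect on the variance has been paid for?}

\section{Problem Formulation}
We now specify the duration of a round and the two comparisons to be made.

\subsection{Round Time under Bandwidth Allocation}
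Client $n$ computes for time $\tau_n\ge0$ and needs time $t_n\ge0$ to upload over unit bandwidth. With total bandwidth $f_{tot}$, put $\ell_n=t_n/f_{tot}$ and $b_n=\tau_n+\ell_n$. A \emph{network} is a choice of $(a_n,\tau_n,\ell_n)_{n\le N}$.

Adaptive bandwidth allocation~\cite{luo,geng} makes the participants finish together, at time
\[
T(S)=\inf\Big\{s>\max_{n\in S}\tau_n:\ \sum_{n\in S}\frac{\ell_n}{s-\tau_n}\le1\Big\}.
\]
This time lies between
\[
T^-(S)=\max\Big\{\max_{n\in S}b_n,\ \sum_{n\in S}\ell_n\Big\}
\qquad\text{and}\qquad
T^+(S)=\max_{n\in S}\tau_n+\sum_{n\in S}\ell_n\le2T^-(S).
\]
All three are zero for $S=\emptyset$. No allocation finishes before $T^-$. The time $T^+$ is attained by uploading after all computation ends, and $E[T^+(S_\q)]$ is the bound in~\cite[Theorem~2]{geng}.

A \emph{round time} $\cT$ assigns to each network a nondecreasing set function between $T^-$ and $T^+$. This covers $T$, $T^+$, and optimal time-division scheduling.

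\subsection{Problem Formulation}
The first comparison is made at equal variance.

\noindent\textbf{P1:} Given $N,\varepsilon,\sigma$, find the least $\Pi_\cT$ such that, for every network and every rule $W$, some $\q$ satisfies
\[
V(\q)\le V(W)\qquad\text{and}\qquad E[\cT(S_\q)]\le\Pi_\cT\,E[\cT(S)].
\]
We call $\Pi_\cT$ the \emph{price of independence}. It also bounds the loss in any objective that multiplies the expected round time by an increasing function of $V$.

The second comparison uses the training time $T_{tot}(W)=R(W)\,E[\cT(S)]$ itself.

\noindent\textbf{P2:} Find how large $\inf_\q T_{tot}(\q)\big/\inf_WT_{tot}(W)$ can be over all networks.

\section{The Price of Independent Client Sampling}
We first construct the independent probabilities. We then solve \textbf{P1} for $T^+$, extend the solution to all round times when noise dominates, and finally turn to \textbf{P2}.

\subsection{Matching a Rule by Independent Probabilities}
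Diagonal upper bounds on sampling covariances underlie the separable overapproximations of~\cite{qu,horvath}. We need the best such bound, which is given by semidefinite duality.

\textbf{Lemma 1.} For every $\Sigma\succeq0$, the minimum of $\sum_na_n^2c_n$ subject to $\Sigma\preceq\diag(c)$ is attained, and equals
$\max_{\|u_n\|\le1}\sum_{n,m}a_na_m\Sigma_{nm}\langle u_n,u_m\rangle$.
\begin{IEEEproof}
The maximum is a bounded, strictly feasible semidefinite program over the Gram matrices $\mathcal{K}=\{K\succeq0:K_{nn}\le1\}$. Its dual minimizes $\sum_ny_n$ subject to $\diag(y)\succeq(a_na_m\Sigma_{nm})_{n,m}$. Apply strong duality and put $c_n=y_n/a_n^2$.
\end{IEEEproof}

\begin{algorithm}[h]
\caption{Variance-Matched Independent Sampling}
\KwIn{Covariance $\Sigma$ of a rule $W$, weights $a_n$, and $\varepsilon,\sigma$}
\KwOut{Probabilities $\q$}
Find $c$ minimizing $\sum_na_n^2c_n$ subject to $\Sigma\preceq\diag(c)$\;
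Set $d_n=(\varepsilon^2c_n+\sigma^2\Sigma_{nn})/(\varepsilon^2+\sigma^2)$ and $q_n=1/(1+d_n)$\;
\end{algorithm}

By Lemma~1 and \eqref{Vq}, the output of Algorithm~1 has $V(\q)=V(W)$. We also have $\Sigma_{nn}\le c_n$, and $\Sigma\preceq N\diag(\Sigma_{11},\dots,\Sigma_{NN})$ by Cauchy--Schwarz. Therefore
\begin{equation}
q_nE[W_n^2]\le1\qquad\text{and}\qquad\Sigma\preceq\gamma\diag(d).\label{matched}
\end{equation}
The time bounds in Theorems 2 and 3 use only \eqref{matched}. These inequalities persist when the $d_n$ increase, and expected round times are continuous in $\q$. In proving those bounds we may thus assume that all $d_n>0$. Put $\lambda_n=1/d_n$, so that $q_n\le\lambda_n$ and $1-q_n=(1+\lambda_n)^{-1}\ge e^{-\lambda_n}$.

\textbf{Lemma 2.} Every event $\mathcal{A}$ of positive probability satisfies
\[
\sum_n\lambda_n\big(1-E[W_n\mid\mathcal{A}]\big)^2\le\gamma\,\frac{1-P(\mathcal{A})}{P(\mathcal{A})}.
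\]
\begin{IEEEproof}
Let $D$ be the left side, $Y=\ind_{\mathcal{A}}/P(\mathcal{A})$, and $z_n=\lambda_n(E[W_n\mid\mathcal{A}]-1)$. Then $\mathrm{Cov}(z^\top W,Y)=D$, while $\mathrm{Var}(z^\top W)\le\gamma D$ by \eqref{matched}. Hence $D^2\le\gamma D\,\mathrm{Var}(Y)$.
\end{IEEEproof}

\subsection{Bounding the Expected Round Time}
Define
\[
\kappa=\max_{0\le w\le1}H(w),\qquad H(w)=1-w^N+\frac{\gamma}{N}\sum_{j=1}^Nw^j.
\]
The substitution $w=(1+\Lambda/N)^{-1}$, with $\Lambda>0$, gives
\begin{equation}
H(w)=(1-w^N)(1+\gamma/\Lambda).\label{H}
\end{equation}

\textbf{Theorem 2.} We have $\Pi_{T^+}=\kappa$, and $\kappa\le\Pi_\cT\le\kappa+1$ for every round time $\cT$. Moreover, $\kappa=\gamma$ if $\sigma\ge\varepsilon$, and $\kappa>\gamma$ if $\sigma<\varepsilon$.
\begin{IEEEproof}
\emph{Upper bounds.} Take $\q$ from Algorithm~1. For a nonempty set $\cJ$ of clients, put $\Lambda=\sum_{n\in\cJ}\lambda_n$. On the event $\{S\cap\cJ=\emptyset\}$, all weights in $\cJ$ vanish. Lemma~2 therefore gives $P(S\cap\cJ\ne\emptyset)\ge\Lambda/(\Lambda+\gamma)$, which also holds if that event is null. The arithmetic--geometric mean inequality and \eqref{H} yield
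\[
P(S_\q\cap\cJ\ne\emptyset)\le1-(1+\Lambda/N)^{-N}\le\kappa\,P(S\cap\cJ\ne\emptyset).
\]
Take $\cJ=\{n:\tau_n>s\}$ and integrate over $s$. In addition, $P(n\in S)\ge1/E[W_n^2]\ge q_n$. Consequently,
\[
E[T^+(S_\q)]\le\kappa\,E\Big[\max_{n\in S}\tau_n\Big]+E\Big[\sum_{n\in S}\ell_n\Big].
\]
The right side is at most both $\kappa E[T^+(S)]$ and $(\kappa+1)E[T^-(S)]$.

\emph{Lower bound.} Let $a_n=1/N$, $\tau_n=1$ and $\ell_n=0$, so that every round time equals $\ind\{S\ne\emptyset\}$. Fix $\Lambda>0$ and $p=\Lambda/(\Lambda+\gamma)$. Let all weights equal $1/p$ with probability $p$, and let all vanish otherwise. Then $E[\cT(S)]=p$ and
\[
V(W)=(\varepsilon^2+\sigma^2/N)(1/p-1)+\sigma^2/N=(\varepsilon^2+\sigma^2)/\Lambda+\sigma^2/N.
\]
By \eqref{Vq}, any $\q$ with $V(\q)\le V(W)$ has $\frac1N\sum_nd_n\le N/\Lambda$. The function $\log(d/(1+d))$ is increasing and concave, so $\prod_n(1-q_n)\le(1+\Lambda/N)^{-N}$. The ratio of round times is thus at least \eqref{H}. Take the supremum over $\Lambda$.

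\emph{The threshold.} The condition $\sigma\ge\varepsilon$ is equivalent to $\gamma(N+1)\ge2N$. We have $H(1)=\gamma$, and $1-w^j\ge\frac jN(1-w^N)$ by concavity in $j$. Hence
\[
\gamma-H(w)\ge\Big(\frac{\gamma(N+1)}{2N}-1\Big)(1-w^N),
\]
which settles the case $\sigma\ge\varepsilon$. If $\sigma<\varepsilon$, then $H'(1)=\gamma(N+1)/2-N<0$, so $\kappa>\gamma$.
\end{IEEEproof}

\textbf{Remark 2}: For $\sigma=0$, the price $\kappa$ increases with $N$ to $\max_{\Lambda>0}(1+1/\Lambda)(1-e^{-\Lambda})\approx1.298$. This is the constant of~\cite{caragiannis}, and our estimate of $P(S\cap\cJ\ne\emptyset)$ is a weighted second-moment bound of Chung--Erd\H{o}s type~\cite{chung}. Changing the marginals is what removes the need for pairwise independence. Note also that Algorithm~1 never reads $\tau_n$ or $\ell_n$. Its guarantees therefore extend to random speeds and channels that are independent of the sampling.

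\subsection{The Exact Price under Adaptive Bandwidth Allocation}
The additive one in Theorem~2 allows for a coordinated rule that hides uploads behind the computation of stragglers. The next theorem removes it, even if the independent rule is charged $T^+$ and its competitor only $T^-$.

\textbf{Theorem 3.} If $\gamma\ge30/7$, then the output of Algorithm~1 satisfies $E[T^+(S_\q)]\le\gamma\,E[T^-(S)]$. Hence $\Pi_\cT=\gamma$ for every round time $\cT$. This applies in particular when $\sigma\ge2\varepsilon$ and $N\ge24$.

The proof uses the terms of Lemma~2 that were discarded above. A rule that shifts the weight of quick clients into long rounds makes these terms large, which leaves less room for stragglers. We show that this saving pays for the shifted uploads.

\begin{IEEEproof}
Let $X=T^-(S)$, which takes finitely many values. For $s\ge0$, put
\[
p(s)=P(X>s),\qquad\rho(s)=\frac{p(s)}{1-p(s)}\in[0,\infty],\qquad\Phi(s)=e^{-\gamma\rho(s)}.
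\]
When $p(s)<1$, define
\[
m_n(s)=E[W_n\mid X\le s],\qquad\delta(s)=\sum_{n:\,b_n\le s}\lambda_n(1-m_n(s))^2.
\]
Otherwise let $\delta(s)=0$. Both $p$ and $\delta$ vanish for large $s$.

\emph{Step 1: the saving on stragglers.} If $b_n>s$ and $p(s)<1$, then $m_n(s)=0$. Lemma~2 gives $\sum_{n:\,b_n>s}\lambda_n\le\gamma\rho(s)-\delta(s)$, and so
\begin{equation}
P(\exists n\in S_\q:b_n>s)\le1-\Phi(s)e^{\delta(s)}\le1-\Phi(s)-\Phi(s)\delta(s).\label{saving}
\end{equation}
This is trivially true when $p(s)=1$. For any set $Q$ of clients,
\begin{align*}
T^+(Q)&=\int_0^\infty\Big(\ind\{\exists n\in Q:\tau_n>s\}+\#\{n\in Q:\tau_n\le s<b_n\}\Big)ds\\
&\le\int_0^\infty\Big(\ind\{\exists n\in Q:b_n>s\}+\sum_{n\in Q:\ \tau_n\le s<b_n}\ind\{\exists j\in Q\setminus\{n\}:b_j>s\}\Big)ds.
\end{align*}
To compare the integrands, distinguish whether none, one, or several members of $Q$ have $b_n>s$. Independence and \eqref{saving} now give
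\begin{equation}
E[T^+(S_\q)]\le\int_0^\infty(1-\Phi-\Phi\delta)\,ds+\sum_nq_n\int_{\tau_n}^{b_n}(1-\Phi)\,ds.\label{split}
\end{equation}

\emph{Step 2: the truncated upload load.} We claim that, for $u>0$ with $p(u)<1$,
\begin{equation}
\sum_n\frac{q_n\ell_nu}{\max\{u,b_n\}}\le\frac87(1+\rho(u))^2\int_0^up(s)\,ds+\int_u^\infty\delta(s)\,ds.\label{load}
\end{equation}
Fix $n$, and put $v=\max\{u,b_n\}$, $X'=\max\{X,v\}$ and $I_n=\int_v^\infty(1-m_n)^2ds$. Consider
\[
Y=\sqrt{v/X'}=\int_{X'}^\infty\zeta(s)\,ds,\qquad\zeta(s)=\tfrac12v^{1/2}s^{-3/2}.
\]
We have $\int_{X'}^\infty\zeta^2ds=Y^4/(8v)\le Y^2/(8v)$. By Fubini's theorem and Cauchy--Schwarz,
\[
E[Y(1-W_n)]=\int_v^\infty\zeta\,(1-p)(1-m_n)\,ds=E\int_{X'}^\infty\zeta\,(1-m_n)\,ds\le E[Y]\sqrt{\frac{I_n}{8v}}.
\]
Thus $1\le E[YW_n]/E[Y]+\sqrt{I_n/(8v)}$. Since $(x+y)^2\le\frac87x^2+8y^2$ and $E[Y]\ge1-p(u)$, it follows that
\[
1\le\tfrac87(1+\rho(u))^2\big(E[YW_n]\big)^2+I_n/v.
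\]
Multiply this by $q_n\ell_nu/v$. The last term becomes at most $\lambda_nI_n$, because $\ell_n,u\le v$. For the first term, Cauchy--Schwarz and \eqref{matched} give $q_n(E[YW_n])^2\le E[Y^2\ind\{n\in S\}]$. When $n\in S$ we have $X\ge b_n$, and hence $X'=\max\{X,u\}$. Therefore
\[
\frac{q_n\ell_nu}{v}\le\frac87(1+\rho(u))^2E\Big[\frac{u\,\ell_n\ind\{n\in S\}}{\max\{X,u\}}\Big]+\lambda_nI_n.
\]
Sum over $n$. As $\sum_{n\in S}\ell_n\le X$, the expectations add up to at most $E[\min\{X,u\}]=\int_0^up\,ds$. Also $\sum_n\lambda_nI_n=\int_u^\infty\delta\,ds$. This proves \eqref{load}.

\emph{Step 3: a random truncation level.} Let $\mathcal{E}$ be exponential with mean one, and let $B=\min\{s\ge0:\gamma\rho(s)\le\mathcal{E}\}$. Then $B>s$ exactly when $\mathcal{E}<\gamma\rho(s)$. So $B$ has distribution function $\Phi$, and $\rho(B)\le\mathcal{E}/\gamma$.

The integral $\int_{\tau_n}^{b_n}(1-\Phi)\,ds$ is the expected length of $[\tau_n,b_n]\cap[0,B]$. This length is zero if $B=0$, and at most $\ell_nB/\max\{B,b_n\}$ otherwise. Applying \eqref{load} at $u=B$ bounds the last sum in \eqref{split} by
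\[
\frac87\int_0^\infty p(s)\int_0^{\gamma\rho(s)}(1+x/\gamma)^2e^{-x}\,dx\,ds+\int_0^\infty\Phi\delta\,ds.
\]
The terms containing $\delta$ cancel in \eqref{split}. Using $1/p=1+1/\rho$, we obtain
\[
E[T^+(S_\q)]\le\int_{\{p>0\}}p(s)\,\varphi(\gamma\rho(s))\,ds,\qquad
\varphi(y)=\Big(1+\frac\gamma y\Big)(1-e^{-y})+\frac87\int_0^y\Big(1+\frac x\gamma\Big)^2e^{-x}dx,
\]
where $\varphi(\infty)$ is the limit. Now $\varphi(0+)=\gamma$, and
\[
e^y\varphi'(y)=1+\frac87\Big(1+\frac y\gamma\Big)^2-\gamma\,\frac{e^y-1-y}{y^2}
\le\Big(\frac{15}7-\frac\gamma2\Big)+\Big(\frac{16}{7\gamma}-\frac\gamma6\Big)y+\Big(\frac8{7\gamma^2}-\frac\gamma{24}\Big)y^2.
\]
All three coefficients are nonpositive for $\gamma\ge30/7$. Hence $\varphi\le\gamma$ and $E[T^+(S_\q)]\le\gamma E[X]$. Theorem~2 supplies the matching lower bound.
\end{IEEEproof}

\subsection{Total Wall-Clock Training Time}
Problem \textbf{P2} needs a separate argument. The number of rounds depends on $V_0$, and a coordinated rule can make $V_0$ much smaller than $V$ by letting its total weight $Z$ fluctuate. We therefore match the rule after subtracting $Z$.

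\textbf{Theorem 4.} There are absolute constants $A_1,A_2>0$ such that the following holds for every round time and all $\xi\le\min\{L\Delta/32,\ \varepsilon^2+\sigma^2/N\}$. Every network satisfies
\[
\inf_\q T_{tot}(\q)\le A_1\gamma\,\inf_WT_{tot}(W),
\]
and some network with $N$ clients satisfies $\inf_\q T_{tot}(\q)\ge A_2\gamma\,\inf_WT_{tot}(W)$.
\begin{IEEEproof}
By Theorem~1, it suffices to prove both claims for $C(W)=\Psi(W)E[\cT(S)]$. Put $\omega=\varepsilon^2+\sigma^2/N$.

\emph{The independent rule.} Fix $W$, and let $M$ and $V_0$ refer to it. Apply Lemma~1 to the covariance of the mean-zero vector $(W_n-Z)_n$, obtaining $c$. If $\|u_n\|\le1$, then the vectors $h_n=\frac\varepsilon2(u_n-\sum_ma_mu_m)$ are feasible for $V_0$, and
\[
\sum_na_n(W_n-1)h_n=\frac\varepsilon2\sum_na_n(W_n-Z)u_n.
\]
So the numbers $v_n=\varepsilon^2c_n+\sigma^2E[W_n^2]$ satisfy $\sum_na_n^2v_n\le4V_0$. Choose $d_n=v_n/(M\omega)$ and $q_n=1/(1+d_n)$.

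\emph{Its round time.} Let $Y=z^\top W$ with $\sum_nz_n=1$. Then $E[Y^2]$ is at most both $2M+2\sum_nz_n^2c_n$ and $N\sum_nz_n^2E[W_n^2]$. Averaging these bounds with weights $\varepsilon^2/\omega$ and $\sigma^2/(N\omega)$ gives
\[
P(Y\ne0)\ge\frac1{E[Y^2]}\ge\frac1{2M(1+\sum_nz_n^2d_n)}.
\]
For a nonempty set $\cJ$, let $\Lambda=\sum_{n\in\cJ}1/d_n$, and take $z_n=1/(d_n\Lambda)$ on $\cJ$ and zero elsewhere. If some $d_n$ vanishes on $\cJ$, put all the weight on that client instead. In both cases,
\[
4M\,P(S\cap\cJ\ne\emptyset)\ge\min\{1,\Lambda\}\ge P(S_\q\cap\cJ\ne\emptyset).
\]
Apply this to singletons and to the sets $\{n:\tau_n>s\}$. It follows that $E[\cT(S_\q)]\le4M\,E[T^+(S)]\le8M\,E[\cT(S)]$.

\emph{Its number of rounds.} From $\sqrt M\le\sqrt{c_n}+\sqrt{E[W_n^2]}$ and Cauchy--Schwarz, we get $\varepsilon^2\sigma^2M\le(\varepsilon^2+\sigma^2)v_n$. Also $\sigma^2M\le N\sigma^2\sum_na_n^2E[W_n^2]\le NV_0$. Since $\sum_na_n^2\le1$, these give
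\[
\omega M\sigma^2\sum_na_n^2\le4(\varepsilon^2+\sigma^2)V_0+\sigma^2V_0.
\]
By \eqref{Vq}, $V(\q)\le4\gamma V_0/M+5\gamma V_0/M$. The total weight of $\q$ has second moment $1+\sum_na_n^2d_n\le1+V(\q)/\xi$. Hence $\Psi(\q)\le1+2V(\q)/\xi\le18\gamma\Psi(W)/M$, and $C(\q)\le144\gamma\,C(W)$.

\emph{Lower bound.} Let all $\ell_n=0$. Give client~1 weight $1/2$ and $\tau_1=0$. Give the other clients equal weights and $\tau_n=1$. Let $W_1=1$, and sample the others together with probability $p$ and weight $1/p$. Then $E[\cT(S)]=p$, $M\le1/p$ and $V_0\le\omega/(2p)+\sigma^2/4$. Letting $p\to0$ shows that $\inf_WC(W)\le1+\omega/(2\xi)\le3\omega/(2\xi)$.

For any $\q$, put $Q=\sum_{n>1}q_n$. Then $V_0(\q)\ge\sigma^2\sum_na_n^2/q_n\ge\frac{\sigma^2}4(1+1/Q)$, while $E[\cT(S_\q)]\ge1-e^{-Q}\ge Q/(1+Q)$. Thus $C(\q)\ge\sigma^2/(4\xi)$. The ratio of the infima is at least $\sigma^2/(6\omega)\ge(\gamma-1)/6$. It is also at least one, and hence at least $\gamma/7$.
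\end{IEEEproof}

\section{Examples and Extensions}
\subsection{Values of the Price}
Table~I evaluates the results for large $N$. The noiseless lower bound for $T$ comes from the next example, which shows that $\Pi_T=\kappa$ cannot hold at all noise levels.

\begin{table}[h]
\centering
\caption{Price of independence for large $N$, to two decimals}
\begin{tabular}{c|c|c|c|c|c}
\hline
$\sigma/\varepsilon$ & $0$ & $1/2$ & $1$ & $2$ & $4$\\ \hline
Upload after computation, $\Pi_{T^+}$ & $1.30$ & $1.43$ & $2$ & $5$ & $17$\\ \hline
Adaptive bandwidth, $\Pi_T$ & $[1.50,2.30]$ & $[1.42,2.43]$ & $[2,3]$ & $5$ & $17$\\ \hline
\end{tabular}
\end{table}

\textbf{Proposition 1.} For $\sigma=0$ and $N=2k$, we have $\liminf_{k\to\infty}\Pi_T\ge3/2$.
\begin{IEEEproof}
Normalize $\varepsilon=1$. Group $\mathcal{G}_1$ has $k$ clients with $(\tau_n,\ell_n)=(0,1)$, and group $\mathcal{G}_2$ has $k$ clients with $(\tau_n,\ell_n)=(1,0)$. Then $T(S)=\max\{|S\cap\mathcal{G}_1|,\ind\{S\ne\emptyset\}\}$. Clients in $\mathcal{G}_i$ have $a_n=\alpha_i/k$, where $\alpha_1+\alpha_2=1$ and $\alpha_1^2:\alpha_2^2=7:6$.

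With probability $2/3$, sample all of $\mathcal{G}_2$ with weight $3/2$ and one uniform member of $\mathcal{G}_1$ with weight $3k/2$. Otherwise sample nobody. Then $E[T(S)]=2/3$. If $z$ has sums $x$ and $y$ on the two groups, then
\[
\mathrm{Var}(z^\top W)=\frac{3k}2\sum_{\mathcal{G}_1}z_n^2+xy-x^2+\frac{y^2}2\le\frac{3k}2\sum_{\mathcal{G}_1}z_n^2+\frac{3k}4\sum_{\mathcal{G}_2}z_n^2.
\]
By Lemma~1, $V(W)\le\frac32\alpha_1^2+\frac34\alpha_2^2$.

Suppose that $V(\q)\le V(W)$. Capping each $q_n$ at $k^{-1/2}$ does not increase the expected time, and adds at most $k^{-1/2}$ to the variance. Let $\mu$ and $\nu$ be the sums of the capped probabilities on the two groups. Cauchy--Schwarz gives $7/\mu+6/\nu\le15+o(1)$, and the expected time is $\mu+e^{-\mu}(1-e^{-\nu})+o(1)$.

Pass to a subsequential limit, allowing infinite values. It suffices to show that the limiting time is at least one, which is clear if $\mu\ge1$. For $7/15\le\mu<1$ it follows from
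\[
e^{-\nu}\le\frac2{5\nu}\le1-\frac7{15\mu}\le\frac{\mu^2}2+\frac{\mu^3}3\le1-(1-\mu)e^\mu.
\]
The first inequality uses $\nu e^{-\nu}\le1/e$, and the last uses the power series. For the third, the tangent to the convex function $\mu^3/2+\mu^4/3$ at $2/3$ has slope $86/81>1$ and value $2/1215>0$ at $7/15$.
\end{IEEEproof}

\subsection{Gradient-Aware Sampling and Nonlinear Aggregation}
Some schemes choose clients from the norms or similarities of their updates~\cite{chen,clustered}. Call a scheme \emph{informed} if it receives the Gram matrix $(\langle g_n,g_m\rangle)_{n,m}$ for free and draws $S$ from a law that depends on this matrix. It then outputs any measurable, possibly randomized function $\hat g$ of the matrix, $S$ and $(g_n)_{n\in S}$, subject to $E[\hat g\mid g_1,\dots,g_N]=\sum_na_ng_n$. For large models, this extra power does not change the price.

\textbf{Proposition 2.} Let the model dimension be at least $2N$. Suppose that an informed scheme has $E\|\hat g-\sum_na_nE[g_n]\|^2\le v$ and $E[\cT(S)]\le\theta$ whenever the $g_n$ are independent, with $\|E[g_n]\|\le\varepsilon$ and variance at most $\sigma^2$. Then some $\q$ has $V(\q)\le v$ and $E[\cT(S_\q)]\le\Pi_\cT\,\theta$.
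\begin{IEEEproof}
Let $\mathcal{C}$ be the set of covariance matrices of rules with $E[\cT(S)]\le\theta$. It is convex, because rules can be mixed. We have $V(W)=\max_{K\in\mathcal{K}}\phi(\Sigma,K)$, where
\[
\phi(\Sigma,K)=\sum_{n,m}a_na_m\Sigma_{nm}(\varepsilon^2K+\sigma^2I)_{nm}+\sigma^2\sum_na_n^2.
\]
Fix a positive definite $K\in\mathcal{K}$. Choose vectors $u_n$ with Gram matrix $K$, and orthonormal vectors $o_n$ orthogonal to all of them. For each orthogonal matrix $O$, the inputs $O(\varepsilon u_n\pm\sigma o_n)$ with independent signs are admissible. Their Gram matrix is always $\varepsilon^2K+\sigma^2I$. For uniformly random $O$, they therefore have the law of $(Oy_n)_n$ with $y_n=\varepsilon u_n+\sigma o_n$, and $S$ is independent of $O$.

Given $S$, let $P_S$ be the reflection that fixes the span of $(y_n)_{n\in S}$ and negates its orthogonal complement. Replacing $O$ by $OP_S$ changes neither its law nor what the server sees. So $E[O^\top\hat g\mid S]$ is fixed by $P_S$, and can be written as $\sum_{n\in S}a_nW_ny_n$. Put $W_n=0$ outside $S$. Unbiasedness and the linear independence of the $y_n$ give $E[W_n]=1$. The covariance $\Sigma$ of this rule lies in $\mathcal{C}$, and $\phi(\Sigma,K)\le v$ by Jensen's inequality.

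The bound $\inf_{\Sigma\in\mathcal{C}}\phi(\Sigma,K)\le v$ extends to singular $K$, since $\phi(\Sigma,(1-t)K+tI)\ge(1-t)\phi(\Sigma,K)$ for $0<t<1$. The function $\phi$ is affine in each argument, both sets are convex, and $\mathcal{K}$ is compact. The minimax theorem~\cite{sion} thus gives $\inf_{\mathcal{C}}\max_{\mathcal{K}}\phi\le v$. Hence, for each $j\ge1$, some $\q$ has $V(\q)\le v+1/j$ and expected time at most $\Pi_\cT\theta$. By \eqref{Vq}, these probabilities are bounded away from zero, and any limit point has the required properties.
\end{IEEEproof}

\section{Conclusion}
We have measured the time that FL loses by sampling its clients independently. The worst-case loss is governed by the ratio of gradient noise to data heterogeneity, which a bound in terms of their sum cannot reveal. At equal variance, we found the loss exactly when uploading follows computation, and for every round time when $\gamma\ge30/7$. In total training time, the loss is $\Theta(\gamma)$. The exact constant for adaptive bandwidth allocation with $\gamma<30/7$ remains open. Our analysis concerns unbiased updates with fresh sampling in each round, and does not cover local drift or methods that reuse past gradients.

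\end{document}
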